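\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\PAR}{\textsc{Par}}
\newcommand{\BSP}{\textsc{Bsp}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\aD}{\alpha_{\mathcal{D}}}
\newcommand{\aU}{\alpha_{\mathsf{U}}}
\newcommand{\Pv}{P_{\mathrm{v}}}
\newcommand{\Ph}{P_{\mathrm{h}}}
\newcommand{\live}{\operatorname{live}}

\title{Computing Tiling Functions Almost Privately\\ with Few Communication Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comi, DasGupta, Schapira and Srinivasan showed that a two-party tiling function with $r$ tiles has a dissection protocol with at most $4r$ steps and average-case privacy approximation ratio at most $4$ under the uniform distribution. We show that any fixed positive power of $r$ steps suffices for a constant ratio: for every integer $s\ge1$ there is a dissection protocol with $O(s\,r^{1/s})$ steps and ratio at most $\min\{4s,s+7\}$. For each fixed $s$ this is optimal up to an absolute additive constant, even among all deterministic protocols, since some tiling functions have ratio at least $s+2-\varepsilon$ unless $\Omega(r^{1/s})$ steps are used. Both bounds extend to almost uniform distributions, where their leading terms again agree. For unlimited communication we raise the lower bound from $9/8$ to $2-\varepsilon$. We do not lower the upper bound of $4$ for the uniform distribution.
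\end{abstract}

\section{Introduction}

Alice holds a $k$-bit input $x$, Bob holds a $k$-bit input $y$, and they exchange bits in public until $f(x,y)$ is determined. An observer who learns only the outcome is left with some set of possible input pairs. An observer who reads the transcript is left with a subset of it. The quotient of the two sizes is the \emph{privacy approximation ratio} (\PAR) of Feigenbaum, Jaggard and Schapira~\cite{FJS}.

Comi, DasGupta, Schapira and Srinivasan~\cite{CDSS} studied \emph{tiling functions}, for which the sets of the first kind are rectangles in the plane of ordered inputs. They proved that the average \PAR\ on uniformly random inputs can be kept at most $4$. Their protocol is allowed $4r$ steps when there are $r$ rectangles. The number $r$ can be exponential in $k$, whereas $2k$ steps suffice if privacy is ignored. We therefore ask:

\begin{quotation}
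\noindent\emph{How many communication steps are needed to compute a tiling function with a prescribed average-case \PAR?}
\end{quotation}

\subsection{Motivation from Mechanism Design}

The second-price auction with two bidders is a tiling function with $\Theta(2^k)$ tiles. Raising the price one unit at a time computes it with perfect privacy, but every perfectly private protocol for it is exponentially long~\cite{BS}. Ada et al.~\cite{Ada} determined, up to constant factors, how much privacy a shorter auction must lose. We seek a guarantee of this kind for every two-party mechanism whose outcomes form a tiling.

\section{Summary of Our Contributions}

The bounds below concern two parties and $c$-approximate uniform distributions (Definition~\ref{def:dist}); the case $c=0$ is the uniform distribution. The main theorem of~\cite{CDSS} gives average-case \PAR\ at most $4+4c$ in $4r$ steps, and a lower bound of $(9+c)/8$ for $c<1$. Theorem~\ref{main} strengthens both parts.

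\medskip\noindent
\textbf{Constant \PAR\ with few steps.}
Let $a_s=\min\{4s,s+7\}$. Every tiling function has a dissection protocol with $O(s\,r^{1/s})$ steps and average-case \PAR\ at most $a_s+(a_s-1)c$. This gives $4+3c$ in $4r$ steps, $8+7c$ in $O(\sqrt r)$ steps, and $10+9c$ in $O(r^{1/3})$ steps.

\medskip\noindent
\textbf{Lower bounds for all deterministic protocols.}
For fixed $s,c,\varepsilon$, there are tiling functions and distributions for which a \PAR\ below $s+2+sc-\varepsilon$ requires $\Omega(r^{1/s})$ steps. Hence, for fixed $0<\theta<1$, the best guarantee with $r^\theta$ steps as $r\to\infty$ is
\[
(1+c)\bigl(1/\theta+O(1)\bigr).
\]
With no limit on the number of steps, we prove a lower bound of $2+c-\varepsilon$. In that case a gap remains between $2+c$ and $4+3c$.

\medskip\noindent
\textbf{Extensions.}
If the function has a perfectly private dissection protocol, the upper bound improves to $s+(s-1)c$. For fixed $s$, this value is exactly optimal for dissection protocols that use the given orders. We also treat the $\delta$-tiling functions of~\cite{CDSS}.

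\section{Summary of Prior Related Works}

\subsection{Privacy-preserving Computation}

Kushilevitz~\cite{K} characterized the two-party functions that can be computed with perfect privacy. Worst-case and average-case \PAR s were introduced in~\cite{FJS}. Apart from~\cite{CDSS}, the closest work is that of Ada et al.~\cite{Ada}. They show that a $T$-step protocol for the $k$-bit second-price auction has average-case \PAR\ $\Omega(k/\log(T/k))$ under the uniform distribution, and that this is asymptotically tight for that function. Our Lemma~\ref{joint} adapts their idea of following the diagonal entries through the protocol. To obtain the leading constant we must also make the two ends of a tile pay separately.

\subsection{Binary Space Partitions (\BSP s)}

D'Amore and Franciosa~\cite{dAF} separate $r$ disjoint axis-parallel rectangles by a \BSP\ that cuts each into at most four pieces. The upper bound of~\cite{CDSS} rests on this result. The total number of pieces can be reduced to $3r$, and to $2r$ for tilings~\cite{BDM}. The corresponding lower bounds are $7r/3-o(r)$~\cite{DMS,Liu} and $2r-o(r)$~\cite{Liu}. These four bounds give every rectangle the same weight, and the lower bounds apply only to geometric cuts. Arya~\cite{Arya} proved lower bounds on size in terms of height for axis-parallel segments and cuts. In particular, linear size can force polynomial height. Remark~\ref{bsp} gives an upper bound of the same form.

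We borrow three standard tools. Jumping to a descendant is the usual way to balance a protocol~\cite{KN} or a formula; see~\cite{BB,BCE} for size--depth trade-offs. Cutting along an object that spans a cell is the free cut of Paterson and Yao~\cite{PY}. Combining such cuts with weighted search goes back to Preparata~\cite{P}. Our addition is a balancing scheme in which each level costs a tile only one further piece on average, apart from a constant overall.

\section{The Model and Basic Definitions}

\subsection{Two-party Approximate Privacy}

Let $N=2^k$. Using permutations $\Pi_1,\Pi_2$ of $\{0,1\}^k$, we identify each party's inputs with $0,\dots,N-1$. The pair $(x,y)$ is the \emph{entry} in column $x$ and row $y$.

A \emph{protocol} is deterministic and is viewed as a binary tree. Each node carries a set $X\times Y$ of entries. At an internal node, Alice splits $X$ or Bob splits $Y$ into two nonempty parts. The number of \emph{steps} is the height of the tree. Each leaf lies in one \emph{ideal region}, that is, in one maximal monochromatic region of $f$. We write $t_P(R)$ for the number of leaves of $P$ in a region $R$. Exactly $t_P(R)-1$ nodes \emph{divide} $R$, meaning that both of their children meet $R$.

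\begin{Definition}[average-case \PAR~\cite{FJS}]
Let $R^I(p)$ and $R^P(p)$ be the ideal region and the leaf containing the entry $p$. For a distribution $\cD$, put
$\aD(P)=\sum_p\Pr_{\cD}[p]\,|R^I(p)|/|R^P(p)|$.
We write $\aU$ when $\cD$ is uniform.
\end{Definition}

\begin{Definition}[$c$-approximate uniform distribution~\cite{CDSS}]\label{def:dist}
The density of $\cD$ is $\rho(p)=N^2\Pr_{\cD}[p]$. We call $\cD$ $c$-approximate uniform if $\max\rho-\min\rho\le c$.
\end{Definition}

Let $\mu(R)=|R|/N^2$, and let $\rho(S)$ be the average of $\rho$ on a set $S$. Grouping the entries by leaves gives
\begin{equation}\label{formula}
\aD(P)=\sum_{R}\mu(R)\sum_{\text{leaves }\lambda\subseteq R}\rho(\lambda),
\qquad
\aU(P)=\sum_R\mu(R)\,t_P(R).
\end{equation}

\begin{Lemma}\label{transfer}
If $\cD$ is $c$-approximate uniform, then $\aD(P)\le\aU(P)+c\,(\aU(P)-1)$.
\end{Lemma}

\begin{proof}
In each region $R$, some leaf has $\rho(\lambda)\le\rho(R)$, and the others have $\rho(\lambda)\le1+c$. Since $\sum_R\mu(R)\rho(R)=1$, equation~\eqref{formula} gives $\aD\le1+(1+c)(\aU-1)$.
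\end{proof}

\subsection{Dissection Protocols and Tiling Functions}

\begin{Definition}[\cite{CDSS}]
With respect to $(\Pi_1,\Pi_2)$, a function is a \emph{tiling function} if its ideal regions, called \emph{tiles}, are products of intervals. A protocol is a \emph{dissection protocol} if $X$ and $Y$ are intervals at every node.
\end{Definition}

If entries are drawn as unit squares, a dissection protocol is a \BSP. Each node $w$ has a closed rectangular \emph{cell} $C_w$. An internal node has a horizontal or vertical \emph{cut}, with which we identify it. The \emph{piece} of a tile $R$ at $w$ is $R\cap C_w$, provided this has positive area.

In all our lower bounds, $f$ takes a different value on each tile.

\section{Two-party Protocols for Tiling Functions}

\begin{Theorem}\label{main}
Let $s\ge1$ be an integer, let $c\ge0$, and put $a_s=\min\{4s,s+7\}$.

\medskip\noindent
\textbf{(a)} Every tiling function with $r$ tiles has a dissection protocol, with respect to the same permutations, that uses $O(s\,r^{1/s})$ steps and satisfies
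\[
\aD\le a_s+(a_s-1)\,c
\]
for every $c$-approximate uniform $\cD$. The implied constant is absolute, and for $s=1$ at most $4r$ steps are used.

\medskip\noindent
\textbf{(b)} For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds for all large $k$. There are a tiling function with $r=\Theta(2^k)$ tiles and a $c$-approximate uniform $\cD$ for which every protocol with at most $\gamma\,r^{1/s}$ steps has
\[
\aD\ge s+2+sc-\varepsilon .
\]
Here the constants depend on $s$, $c$ and $\varepsilon$.

\medskip\noindent
\textbf{(c)} For every $\varepsilon>0$ and all large $k$, there are a tiling function and a $c$-approximate uniform $\cD$ for which every protocol, of any length, has $\aD\ge2+c-\varepsilon$.
\end{Theorem}

Parts (b) and (c) cover, in particular, dissection protocols with respect to any permutations. Taking $s=\lfloor1/\theta\rfloor+1$ in (a) and $s=\lceil1/\theta\rceil-1$ in (b) gives the following.

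\begin{Corollary}
Fix $0<\theta<1$ and $c\ge0$. For large $r$, every tiling function with $r$ tiles can be computed in $r^\theta$ steps with $\aD\le(1+c)(1/\theta+8)$ for all $c$-approximate uniform $\cD$. For infinitely many $r$, some such function and distribution force $\aD\ge(1+c)(1/\theta-1)$ on all protocols of that length.
\end{Corollary}

\subsection{Shortening a Dissection Protocol}\label{sec:short}

\begin{Lemma}\label{short}
Let $B$ be a dissection protocol with $n$ leaves. There are dissection protocols $\Pv$ and $\Ph$ with $O(s\,n^{1/s})$ steps whose leaves refine those of $B$, and such that $t_{\Pv}(\lambda)+t_{\Ph}(\lambda)\le2s$ for every leaf $\lambda$ of $B$.
\end{Lemma}

The proof occupies this subsection, and its notation is used again in the next one.

\paragraph{Clusters.}
A node $z$ of $B$ \emph{supports} a node $w$ if $z$ is a proper ancestor of $w$ and a side of $C_w$ lies on the cut $z$. At most four nodes support $w$. Since cells are nested,
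\begin{itemize}
\item[(S)] if $z$ supports $w$, then it supports every node after $z$ on the path from $z$ to $w$.
\end{itemize}
A \emph{cluster} $(u,v)$ consists of the nodes in the subtree of $u$ that are not in the subtree of $v$. Here $v$ is a proper descendant of $u$, or else $v=\emptyset$ and nothing is removed. The \emph{size} of a cluster is its number of leaves of $B$, and its \emph{region} is their union. Its \emph{lines} are the four lines through the sides of $C_v$. It has no lines if $v=\emptyset$.

\begin{Lemma}\label{lines}
Let $Z$ be a rectangle in the region of a cluster $(u,v)$ with $v\neq\emptyset$. At most two lines of the cluster meet the interior of $Z$. If $Z$ and $C_v$ touch a common side of $C_u$, at most one does. They cannot touch two common perpendicular sides of $C_u$.
\end{Lemma}

\begin{proof}
The interiors of $Z$ and $C_v$ have disjoint projections on some axis, which excludes two lines. Suppose both touch the left side of $C_u$, say. Then their open vertical ranges are disjoint, which excludes the horizontal lines, and the left line bounds $Z$. Finally, two rectangles in the same corner of $C_u$ would overlap.
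\end{proof}

\paragraph{The hierarchy.}
Put $m=\lceil n^{1/s}\rceil$. For $j=0,\dots,s$ we partition the leaves among clusters of \emph{level} $j$, each of size at most $m^{s-j}$. Level $0$ consists of $(\text{root},\emptyset)$.

Let $K=(u,v)$ have level $j-1$. \emph{Mark} the at most eight nodes that support $u$ or $v$. The \emph{type} of a node is the set of marked nodes supporting it. The \emph{spine} consists of the ancestors of $v$ in $K$, and is empty if $v=\emptyset$. Let $|w|$ count the leaves of $K$ in the subtree of $w$. We split $K$ by visiting $u$, where a visit to $w$ proceeds as follows.
\begin{enumerate}
\item If $w=v$, stop.
\item If $w$ is off the spine and $|w|\le m^{s-j}$, output $(w,\emptyset)$ and stop.
\item Otherwise, let $w'$ be a deepest non-leaf node of $K$ in the subtree of $w$ such that
\begin{itemize}
\item[(i)] $|w|-|w'|\le m^{s-j}$;
\item[(ii)] $w'$ is on the spine if $w$ is;
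\item[(iii)] $w'$ has the same type as $w$.
\end{itemize}
The node $w$ itself qualifies. Output $(w,w')$ if $w'\ne w$. Then visit both children of $w'$.
\end{enumerate}
By (ii), the output clusters are contained in $K$. They partition its leaves and have the required size. Moreover,
\begin{itemize}
\item[(M)] no marked node belongs to an output cluster.
\end{itemize}
Indeed, a marked node $z$ in $K$ supports $v$, so it is on the spine. An output cluster containing $z$ would have the form $(w,w')$, with $w'$ on the spine strictly below $z$. By (S), $z$ would support $w'$. It does not support $w$, contrary to (iii).

Every chain of nested visits has length $O(m)$. To see this, suppose that the visit to a child of $w'$ reaches step~3. That child was not chosen in place of $w'$, so it violates (i), (ii) or (iii). Along a chain, (i) is violated at most $m$ times and (ii) at most once. By (S), each marked node enters and leaves the type at most once, so (iii) is violated at most $16$ times.

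\paragraph{The protocols.}
The protocol $\Pv$ has $s$ phases. At the start of phase $j$, its cell lies in the region of a cluster $K$ of level $j-1$. The parties follow the visits that split $K$, and on visiting $w$ they know that the input is in $C_w$. Step~1 never applies, and step~2 ends the phase.

In step~3 they test whether the input is in $C_{w'}$. They compare it with the left, right, bottom and top sides, in that order, and stop at the first failure. After a failure the current cell lies in the region of $(w,w')$, and the phase ends. Otherwise they make the cut $w'$ and visit the child containing the input. Steps whose answers are already known are omitted.

The protocol $\Ph$ is the same, except that it tests bottom and top first. Both use $O(sm)$ steps and end inside a leaf of $B$. We record two properties of $\Pv$; the transposed statements hold for $\Ph$.
\begin{itemize}
\item[(P1)] A horizontal cut made in phase $j$ misses the interior of every region of level at least $j$.
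\item[(P2)] If a cut made in phase $j$ meets the interior of a leaf $\lambda$ of $B$, then it lies on a vertical line of the level-$j$ cluster containing $\lambda$.
\end{itemize}
For (P1), the order of the tests puts each horizontal cut on the boundary of $C_{w'}$ or of a child of $C_{w'}$. Each region output for $K$ either lies inside that cell or misses its interior, and later regions are subsets of these. For (P2), the cut must be a test against the left or right side of $C_{w'}$. Then $\lambda$ lies in $C_w$ and not in $C_{w'}$.

By Lemma~\ref{lines}, at each level $1,\dots,s-1$ at most two lines of the cluster of $\lambda$, vertical and horizontal together, meet its interior. At level $s$ none does, because a cluster $(u,v)$ of size one has either $v=\emptyset$ or $v$ a child of $u$. Thus $t_{\Pv}(\lambda)+t_{\Ph}(\lambda)\le2+2(s-1)$, which proves Lemma~\ref{short}.\qed

\subsection{The Upper Bound: Proof of Theorem~\ref{main}(a)}

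We need the four-piece bound of d'Amore and Franciosa together with the pattern of the pieces, so we include a proof.

\begin{fact}[cf.~\cite{dAF}]\label{daf}
Every tiling has a \BSP\ $B$ in which each tile is either uncut, or is divided by a \emph{first cut} into two \emph{halves}. Each half is divided at most once more, by a \emph{second cut} perpendicular to the first.
\end{fact}

\begin{proof}
Within a cell, consider only the tiles that have a piece in it. Call a side of the cell \emph{clean} if none of them extends beyond it. We process cells with a clean side, starting from the whole square and stopping at single pieces.

Suppose the top side is clean. Among the tiles extending below the cell, let $S$ have the highest top. If there is none, let $S$ be any tile touching the bottom side. Cut along the top of $S$, and then cut the lower part along the left and right sides of $S$, omitting trivial cuts. The upper part has a clean top, and the parts beside $S$ have a clean side along $S$. Hence we can recurse.

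The vertical cuts divide no tile, and the horizontal cut divides no tile that extends above or below the cell. So a piece produced by a cut is never divided by a later parallel cut.
\end{proof}

From now on, $\Pv$ and $\Ph$ are obtained from this $B$, which has at most $4r$ leaves. Lemma~\ref{short} gives $t_{\Pv}(R)+t_{\Ph}(R)\le8s$ for every tile $R$. To remove the factor four, we first arrange that only pieces containing a corner of their tile are ever divided.

A \emph{live split} of $R$ in a dissection protocol $P$ is a node that divides $R$ and at which the piece of $R$ contains a corner of $R$. Let $\live_P(R)\le t_P(R)-1$ be the number of live splits.

\begin{fact}[\cite{GM}]\label{gm}
For positive weights $W_1,\dots,W_h$ with sum $W$, there is an ordered binary tree with $h$ leaves whose $i$th leaf has depth at most $\log_2(W/W_i)+2$.
\end{fact}

\begin{Lemma}\label{free}
Let $P$ be a dissection protocol with $d$ steps for a tiling with $r$ tiles. There is a dissection protocol $P'$ with at most $3d+\log_2r$ steps such that $t_{P'}(R)\le1+\live_P(R)$ for every tile $R$.
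\end{Lemma}

\begin{proof}
We simulate $P$. At a node $w$, the cell $Q$ of $P'$ is a union of pieces at $w$. We stop as soon as $Q$ is a single piece.

Suppose some piece in $Q$ contains no corner of its tile. Then it spans $C_w$, and hence $Q$, say from left to right. No other piece in $Q$ can span it from bottom to top. The horizontal sides of the pieces spanning from left to right split $Q$ into slabs without dividing any piece. Each slab is a single piece or consists of pieces containing corners. Weight each slab by its number of pieces, and find the slab containing the input using Fact~\ref{gm}.

If more than one piece remains, simulate the cut $w$ and pass to the child. Tiles are thus divided only at live splits, and at most once for each.

A round in which the search reduces the number of pieces from $W$ to $W'$ takes at most $\log_2(W/W')+3$ steps. The number of pieces in the current cell never increases, so the logarithms sum to at most $\log_2r$.
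\end{proof}

\begin{Lemma}\label{count}
Every tile $R$ satisfies $\live_{\Pv}(R)+\live_{\Ph}(R)\le2s+12$.
\end{Lemma}

\begin{proof}
A \emph{crossing} of level $j$ is a pair $(K,L)$, where $K$ is a cluster of level $j$ and $L$ is a line of $K$ meeting the interior of a leaf of $K$ contained in $R$. Crossings occur only at levels $1,\dots,s-1$.

\medskip\noindent
\textbf{Step 1: $\live_{\Pv}(R)$ is at most four plus the number of vertical crossings.}
A live split cuts a piece that shares a corner with $R$. Its chord in that piece therefore has an end on the boundary of $R$; choose one such end. Different splits have different ends, since two cuts of a \BSP\ never overlap along a segment.

The cuts of $B$ through $R$ reach its boundary in at most four points. A split with any other end enters the interior of a leaf of $B$ there. By (P2), it yields a vertical crossing $(K,L)$ whose level $j$ is the phase of the split.

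Suppose two such splits yield the same crossing. Their ends are the two ends of the segment $L\cap R$. No cut of $B$ runs along this segment, since every cut of $B$ through $R$ reaches the boundary of $R$. By Fact~\ref{daf}, at most one cut of $B$ crosses the open segment. The leaves at both ends belong to $K$, so the open segment lies in the interior of the region of $K$.

The two splits lie on one line, so neither is an ancestor of the other in $\Pv$. The cut at their lowest common ancestor separates them. It is therefore horizontal and crosses the open segment. It is made in a phase at most $j$, contradicting (P1). This proves Step~1, and the same argument applies to $\Ph$ and the horizontal crossings.

\medskip\noindent
\textbf{Step 2: there are at most $2(s-1)+6$ crossings.}
Call a cut $z$ of $B$ \emph{hidden} at level $j$ if it belongs to a level-$j$ cluster $(u,v)$ and does not support $v$. By (M), a cut hidden at level $j$ is also hidden at level $j-1$. A cut not hidden at level $j$ is \emph{new} at that level if it was hidden at level $j-1$, and \emph{old} otherwise. Each cut is new at most once. We need two observations.
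\begin{itemize}
\item[(A)] If $z$ is hidden in $(u,v)$, then every leaf supported by $z$ belongs to $(u,v)$.
\item[(B)] Suppose $z$ is old at level $j$ and supports a leaf $\lambda$ whose level-$j$ cluster is $(w,w')$, with $w'\ne\emptyset$. Then $z$ supports both $w$ and $w'$.
\end{itemize}
For (A), a supported leaf in the subtree of $v$ would make $z$ support $v$, by (S). For (B), let $(u,v)$ be the cluster of $\lambda$ at level $j-1$. If $z$ is a proper ancestor of $u$, it supports $u$ by (S). Otherwise it belongs to $(u,v)$, and it supports $v$ because it is not hidden. In both cases $z$ is marked. By (M) it is a proper ancestor of $w$. It then supports $w$ by (S), and $w'$ by (iii).

Now fix a level $j$. If $R$ is uncut or its first cut $z$ is hidden, then $R$ lies in one region, by (A). Lemma~\ref{lines} then allows at most two crossings. Otherwise consider a half $Z$ of $R$, with second cut $z'$ if it has one.

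\smallskip\noindent
\textbf{Case 1:} $z'$ is absent or hidden. Then $Z$ lies in one region. By (B) and Lemma~\ref{lines}, it accounts for at most one crossing if $z$ is old, and at most two if $z$ is new.

\smallskip\noindent
\textbf{Case 2:} $z'$ is new or old. Each of the two leaves in $Z$ is supported by the perpendicular cuts $z$ and $z'$. By (B) and Lemma~\ref{lines}, such a leaf accounts for at most as many crossings as there are new cuts among $z,z'$. (If both are old, its cluster has no lines.)

\smallskip
In both cases $Z$ accounts for at most $1+[z\text{ is new}]+2[z'\text{ is new}]$ crossings, where brackets denote indicators. Level $j$ thus has at most $2+2e_j$ crossings, where $e_j$ counts the cuts of $B$ dividing $R$ that are new at level $j$. Since $\sum_je_j\le3$, Step~2 follows.

Together, the two steps give the bound $8+2(s-1)+6=2s+12$.
\end{proof}

Apply Lemma~\ref{free} to $\Pv$ and $\Ph$. The resulting protocols use $O(s\,r^{1/s}+\log r)=O(s\,r^{1/s})$ steps, and every tile satisfies
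\begin{equation}\label{pertile}
t_{\Pv'}(R)+t_{\Ph'}(R)\le\min\{8s,\,2s+14\}=2a_s .
\end{equation}
By~\eqref{formula}, one of the two has $\aU\le a_s$. Lemma~\ref{transfer} then gives the bound on $\aD$. For $s=1$ we may use $B$ itself, whose height is below $4r$. This proves part (a).\qed

\subsection{Short Protocols: Proof of Theorem~\ref{main}(b)}

Let $q$ be a large power of two, depending only on $s,c,\varepsilon$. Put $\ell=N/q$ and $b=N/q^2$, and take $k$ so large that $b\ge q$. We use the following herringbone tiling of $\mathbb Z^2$, restricted to the input square.
\begin{itemize}
\item Each entry with $x\equiv y\pmod\ell$ is a tile by itself, called a \emph{pin}.
\item The entries with $(x-y)\bmod2\ell\in(0,\ell)$ are tiled by their maximal horizontal runs.
\item The entries with $(x-y)\bmod2\ell\in(\ell,2\ell)$ are tiled by their maximal vertical runs.
\end{itemize}
The runs are called \emph{bricks}. A brick has $\ell-1$ entries and a pin at each end. Each pin is at the end of one horizontal and one vertical brick. A brick is \emph{complete} if it lies in the input square. The square contains $\nu=qN$ pins and $(1-O(1/q))\nu$ complete bricks, and $\nu\le r\le3\nu$. Each complete brick has $\mu=(1-1/\ell)/\nu$.

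A \emph{joint} is a block $[ib,(i+1)b)\times[jb,(j+1)b)$ with $i\equiv j\pmod q$. Its diagonal consists of $b$ pins, and every pin is in a joint. A joint is \emph{inner} if all bricks of its pins are complete. All but $O(\nu/q)$ pins are in inner joints.

The joints cover a $1/q$ fraction of the square. Let $\cD$ have density $1-c/q+c$ on the joints and $1-c/q$ elsewhere. This distribution is $c$-approximate uniform.

Fix any protocol with $T$ steps. We count the leaves inside joints and the other leaves separately.

\begin{Lemma}\label{joint}
Let $J$ be an inner joint and $A$ a positive integer. Consider the pins of $J$ whose two bricks together contain at most $A$ leaves, fewer than $s$ of them inside $J$. There are at most $1+4^AT^s$ such pins.
\end{Lemma}

\begin{proof}
After a translation and possibly a half-turn, $J=[1,b]^2$, and the bricks of the pin $(i,i)$ are
\[
H_i=[i+1,i+\ell-1]\times\{i\},\qquad V_i=\{i\}\times[i+1,i+\ell-1].
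\]
Call pin $i$ \emph{active} at a node $X\times Y$ if the node contains both $(i,i)$ and a larger pin of $J$. Then the two sets $H_i\cap(X\times Y)$ and $V_i\cap(X\times Y)$ are nonempty.

For an active pin, let $n_i$ count the leaves below the node that lie in $H_i\cup V_i$. Let $g_i$ be the number of these leaves inside $J$, minus the number of the two sets that are inside $J$. We have $n_i>0$ and $g_i\ge0$. Neither increases as we descend while $i$ stays active.

Let $F(a,g)$ be the largest number, at any node, of active pins with $n_i\le a$ and $g_i\le g$. Thus $F(0,g)=F(a,-1)=0$. We claim that
\begin{equation}\label{rec}
F(a,g)\le T\bigl(1+F(a-1,g-1)\bigr)+2F(a-1,g).
\end{equation}
Let $S$ be such a set of pins at some node, and let $h$ be the largest pin of $J$ there. Follow the path to the leaf $\{(h,h)\}$. Every pin of $S$ eventually leaves this path and is active until it does.

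Consider one step, by symmetry a step of Alice. Let $S_1\subseteq S$ be the pins that leave the path at this step, for the child $w$. Let $S_2\subseteq S$ be those that remain. All but at most one of the pins in $S_1$ are active at $w$. For each of these, $n_i$ drops, because the entry $(h,i)\in H_i$ stays on the path.

\smallskip\noindent
\textbf{Case 1:} for every $i\in S_1$, the part of $H_i$ at $w$ is inside $J$. Then $g_i$ also drops for each active $i\in S_1$. Either the part of $H_i$ has just become a subset of $J$, or it already was one. In the latter case the leaf containing $(h,i)$ is inside $J$ and is lost. Hence $|S_1|\le1+F(a-1,g-1)$, and we continue along the path.

\smallskip\noindent
\textbf{Case 2:} for some $i\in S_1$, the node $w$ contains an entry $(\xi,i)\in H_i$ with $\xi>b$. Let $j\in S_2$. Row $j$ is present at $w$. So $w$ contains an entry of $H_j$, namely $(i,j)$ if $j<i$, and $(\xi,j)$ if $j>i$. Thus $n_j$ drops on the path for every $j\in S_2$. Hence $|S_1|+|S_2|\le1+2F(a-1,g)$, and we stop.

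\smallskip
The path has at most $T$ steps, which proves~\eqref{rec}. Induction on $a$ gives $F(a,g)\le4^aT^{g+1}$. At the root all pins but one are active, so the number in the lemma is at most $1+F(A,s-1)$.
\end{proof}

The \emph{core} of a brick consists of its entries at distance at least $b$ from both of its pins. It is disjoint from all joints. A complete brick is \emph{intact} if its core lies in a single leaf.

\begin{Lemma}\label{intact}
Suppose the complete bricks contain at most $\kappa\nu$ leaves in total, where $\kappa\ge1$. Then $O(\kappa\nu/\log q)$ of them are intact.
\end{Lemma}

\begin{proof}
By symmetry, consider horizontal bricks. Partition them into groups of $q/2$ whose left pins form an arithmetic progression with difference $(b,b)$. Keep only the groups whose left pins all lie in the square, at distance more than $2\ell$ from its boundary. This discards $O(\nu/q)$ complete bricks.

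Translate a group so that its $i$th brick has left pin $(ib,ib)$, for $1\le i\le q/2$. The core of this brick is $[(i+1)b,\,(i-1)b+\ell]\times\{ib\}$, so all the cores meet column $\ell$. Let $U_i$ be the vertical brick above the pin $((i+1)b,(i+1)b)$. Let $D_i$ be the vertical brick below the pin $((i-1)b+\ell,(i-1)b)$. Both are complete, and each lies in a column of core $i$. The brick $U_i$ meets the rows of all cores $j\ge i+2$, and $D_i$ meets those of all cores $j\le i-2$.

Let $I$ index the intact bricks of the group, and consider the paths to the $|I|$ leaves containing their cores. At a node where these paths branch, let $S\subseteq I$ index the paths present. Both children contain column $\ell$, so it is Bob who speaks. Choose consecutive elements $j<j'$ of $S$ that go to different children. The node divides $U_i$ for each $i\in S$ with $i\le j-2$. It divides $D_i$ for each $i\in S$ with $i\ge j'+2$. This accounts for at least $|S|-4$ divisions.

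The sum of $|S|$ over the branching nodes is the total leaf depth of a binary tree with $|I|$ leaves, so it is at least $|I|\log_2|I|$. The group therefore accounts for at least $|I|(\log_2|I|-4)$ divisions.

Over all groups, a vertical brick occurs at most once as a $U_i$ and at most once as a $D_i$. So the groups with $|I|>\sqrt q$ contain at most $2\kappa\nu/(\frac12\log_2q-4)$ intact bricks. The other groups contain $O(\nu/\sqrt q)$.
\end{proof}

We now finish the proof. Put $\kappa=2(s+2+sc)$. If the complete bricks contain more than $\kappa\nu$ leaves, then~\eqref{formula} gives $\aD\ge(1-1/\ell)(1-c/q)\kappa\ge s+2+sc$. Assume therefore that they do not.

At most $2\kappa\nu/q$ pins of inner joints have more than $q$ leaves in their two bricks. Choose $\gamma$ so that $3\gamma^s4^qq^4\le1$. Since $r\le3q^3b$, the assumption $T\le\gamma r^{1/s}$ gives $1+4^qT^s\le2b/q$. By Lemma~\ref{joint} with $A=q$, all but $O(\kappa\nu/q)$ pins lie in an inner joint that contains at least $s$ leaves of their bricks. No leaf is counted twice, because the two pins of a brick lie in different joints. All these leaves have density $1-c/q+c\ge(1-c/q)(1+c)$.

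By Lemma~\ref{intact}, all but $O(\kappa\nu/\log q)$ complete bricks have two leaves meeting their core. These leaves are not inside a joint. Equation~\eqref{formula} now gives
\[
\aD\ge\Bigl(1-\frac1\ell\Bigr)\Bigl(1-\frac cq\Bigr)\Bigl(1-O\Bigl(\frac\kappa{\log q}\Bigr)\Bigr)\bigl(s(1+c)+2\bigr).
\]
For large $q$ this is at least $s+2+sc-\varepsilon$.\qed

\subsection{Unlimited Communication: Proof of Theorem~\ref{main}(c)}

The lower bound of~\cite{CDSS} uses one pinwheel of four tiles, an obstruction that goes back to~\cite{K}. We use the classical Pythagorean tiling, which has one pinwheel for each large tile.

Fix a large integer $q$. Each point $p$ of the lattice generated by $(q,1)$ and $(-1,q)$ gives a singleton tile $\{p\}$ and a square tile $p+[0,q-1]\times[1,q]$. These tile $\mathbb Z^2$, because the lattice is the kernel of $(x,y)\mapsto(x-qy)\bmod(q^2+1)$, and a square takes each nonzero residue once. The tiling is invariant under quarter-turns about lattice points. Restrict it to the input square, and fix any protocol.

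Take a singleton whose four neighbouring squares lie in the input square, and translate it to $(0,0)$. Along the path to its leaf, consider the four sets
\[
X\cap[1,q-1],\quad X\cap[1-q,-1],\quad Y\cap[1,q-1],\quad Y\cap[1-q,-1].
\]
All are nonempty at the root and empty at the leaf. Stop at the first node where one is empty. Up to a quarter-turn, it is $X\cap[1,q-1]$. Alice has just spoken, so $Y$ still contains some $y\in[1,q-1]$. The node meets the square $[0,q-1]\times[1,q]$ only in its left column. Hence the leaf containing $(0,y)$ lies in that column.

Each such singleton thus yields a leaf within one side of a square. This leaf contains an entry other than the last entry of that side in clockwise order. These leaves are all distinct. Indeed, each side of a square is associated with only one singleton. A leaf within two sides consists of their common corner, which is the last entry of one of them.

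Let $\cD$ have density $1-\eta+c$ on the sides of the complete squares and $1-\eta$ elsewhere, where $\eta\le4c/q$ normalizes the distribution. As $k\to\infty$, we have found $(1-o(1))N^2/(q^2+1)$ leaves of density $1-\eta+c$. Each complete square also has a leaf containing an entry on none of its sides. By~\eqref{formula},
\[
\aD\ge(1-o(1))\,\frac{q^2}{q^2+1}\,(2+c-2\eta),
\]
which exceeds $2+c-\varepsilon$ for large $q$ and $k$.\qed

\section{Extensions of the Basic Setup}

\subsection{Functions with a Perfectly Private Dissection Protocol}

A dissection protocol is perfectly private if its leaves are the tiles. Every Boolean tiling function has one~\cite[Lemma~1]{CDSS}, as does the second-price auction. For the class of functions with such a protocol, the trade-off can be found exactly.

\begin{Proposition}
Suppose a tiling function with $r$ tiles has a perfectly private dissection protocol. Then, for every integer $s\ge1$, it has a dissection protocol with $O(s\,r^{1/s})$ steps and $\aD\le s+(s-1)c$ for all $c$-approximate uniform $\cD$.

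Conversely, fix $s\ge2$, $c\ge0$ and $\varepsilon>0$. There is a family of such functions and distributions on which dissection protocols with respect to the given permutations, using $o(r^{1/(s-1)})$ steps, have $\aD\ge s+(s-1)c-\varepsilon$ for large $k$.
\end{Proposition}

\begin{proof}
The upper bound follows from Lemmas~\ref{short} and~\ref{transfer}, with the perfectly private protocol as $B$.

For the converse, split the input square into concentric frames of width one. Tile each frame by its four corner entries (pins) and the four runs between them (bricks). Then $r=\Theta(N)$. Removing the outer rows and then the outer columns, repeatedly, gives a perfectly private dissection protocol.

Write $N=2qb$, where $q$ is a large fixed power of two. The joints are the $b\times b$ blocks along the two diagonals, except the four central ones. They cover at most a $1/q$ fraction of the square. Let the density be constant off the joints and larger by $c$ on them. It is then at least $1-c/q$ everywhere.

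Repeat the proof of Lemma~\ref{joint} in a joint, after a reflection. Case~2 cannot occur, because an interval that contains $i$ but not $h>i$ lies to the left of $h$. No bound on $n_i$ is needed, and the recurrence becomes $F(g)\le T(1+F(g-1))$. So all but $1+(2T)^{s-1}=o(b)$ pins of each joint have at least $s-1$ leaves of their bricks inside it.

The two bricks at a pin have the same measure, at most $1/N$, and each brick has two pins. The bricks outside the central $2b\times2b$ square have total measure $1-q^{-2}-o(1)$. Each of them also has a leaf that is not inside a joint. By~\eqref{formula},
\[
\aD\ge(1-c/q)\,(1-q^{-2}-o(1))\,\bigl(1+(s-1)(1+c)\bigr).\qedhere
\]
\end{proof}

\subsection{Non-tiling Functions}

Following~\cite{CDSS}, a function is \emph{$\delta$-tiling} if each ideal region is a disjoint union of at most $\delta$ products of intervals.

\begin{Proposition}
For every integer $s\ge1$, a $\delta$-tiling function with $r$ ideal regions has a dissection protocol with $O(s(\delta r)^{1/s})$ steps and $\aD\le\delta a_s+(\delta a_s-1)c$ for all $c$-approximate uniform $\cD$.
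\end{Proposition}

\begin{proof}
Apply~\eqref{pertile} to the at most $\delta r$ rectangles. Each ideal region has at most $2\delta a_s$ leaves in the two protocols together. Now use~\eqref{formula} and Lemma~\ref{transfer}.
\end{proof}

\begin{remark}\label{bsp}
Inequality~\eqref{pertile} holds tile by tile, so it can be averaged with any nonnegative weights. Any $r$ disjoint axis-parallel rectangles can be completed to a tiling by adding $O(r)$ rectangles of weight zero. They therefore have a \BSP\ of height $O(s\,r^{1/s})$ that cuts them into at most $(s+7)r$ pieces in total.
\end{remark}

\end{document}
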